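# What Interactions Reveal: A Splitting Theorem for Interactive Inverse Reinforcement Learning in Smooth Deterministic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much of an optimal expert's reward a learner can recover by interacting with it in a smooth deterministic game with continuous states and actions. The learner perturbs one reference interaction and may let a fair coin choose between two continuations. We assume nondegeneracy, controllability and an influence condition at the reference. We prove that, locally and on the intermediate time steps, only three ambiguities remain: potential shaping, expert-independent terms, and reweighting of independent subproblems of the expert. If the expert's problem does not split, its reward is determined up to scale and the first two ambiguities, with a Lipschitz error bound. No parametric form is assumed, and the result is false without the coin. For velocity-controlled agents with analytic rewards and a twist condition, the classification is global and exact. There, adding plans that react to the expert recovers the discount factor, and the reward up to a positive affine map, from $O(d)$ noise-free episodes in any analytic $d$-parameter family containing the truth.

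## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward from behavior, in the hope that the reward will predict behavior in new situations (Ng & Russell, 2000). For a passive observer of an optimal expert, the problem is badly ill-posed. If the expert takes action $\pi(s)$ in state $s$, then the reward $-F(s,b)|b-\pi(s)|^2$ for action $b$ explains the data for every positive function $F$.

In interactive IRL the learner is a player, so it can change what the expert does. *Learn from Interactions* (Anonymous) poses this problem for general-sum Markov games, motivated by a robot and a human moving in the plane. Its algorithm GSIIRL comes with a stationarity guarantee for a bi-level objective. Its stated purposes are to learn the expert's reward, to obtain a model that transfers, and to learn how to interact. Stationarity does not establish any of these. They depend on a prior question: *which rewards can interaction tell apart?*

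We answer this question for smooth deterministic games, the setting of robot navigation. One obstruction is easy to see. If the expert solves two unrelated problems at once, its choices do not reveal their relative importance. We show that, apart from shaping and terms the expert cannot affect, this is the only obstruction.

**Contribution.** There are three main results, all under the rank conditions of Assumption 1 at one nondegenerate reference interaction. First, near the reference and on intermediate steps, every smooth reward that explains the responses is a reweighting of independent subproblems, up to the two harmless terms above (Theorem 1). The dynamics may be nonlinear and underactuated, and the reward need not be concave or separable. Second, when there is no splitting, the local $L^2$ reward error is at most a constant times the violation of first-order optimality (Theorem 2). Third, for analytic navigation games with a twist condition, we give a global necessary and sufficient condition for ambiguity (Theorem 3). With reactive plans, an expected $12(d+1)$ exactly observed episodes then identify a correctly specified analytic $d$-parameter model (Corollary 3.1).

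## 2 Related Work

**Identifiability in IRL.** Potential shaping is due to Ng et al. (1999). For entropy-regularized experts, action probabilities determine the reward up to shaping (Cao et al., 2021), also on Borel spaces (Schlaginhaufen & Kamgarpour, 2026). These results read reward differences from a known noise law. Our expert supplies no such probabilities.

**Interactive IRL.** Amin & Singh (2016) and Kleine Büning et al. (2022) identify finite-state rewards of optimal experts when the learner can create arbitrary transition laws. Zhang et al. (2025) use payments. Liu & Lin (2026) study rival-policy variation in finite games with a known shock distribution. Bergerault et al. (2026) treat entropy-regularized followers in normal-form games and leave dynamic games open. Mao et al. (2026) study a bi-level formulation. Our learner cannot change the dynamics or make payments. Probing a human through the robot's planned motion follows Sadigh et al. (2016), and our reactive plans are the affine incentive strategies surveyed by Ho et al. (1982).

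**Inverse optimal control.** Product structure is the known source of non-uniqueness for Riemannian energies (Eisenhart, 1923) and linear-quadratic problems (Jean & Maslovskaya, 2018). For sub-Riemannian metrics, Jean et al. (2019) obtain a product structure for the nilpotent approximation and ask about the problem itself. These are the closest predecessors, and their costs are quadratic in the control. We split the nonlinear problem itself for arbitrary smooth rewards. Our data are richer, so we do not settle their question.

The matrix that compares two Lagrangians, and the conservation of its spectrum, are classical (Hojman & Harleston, 1981; Henneaux, 1982). Our coin adapts the lottery argument of von Neumann and Morgenstern. Cox et al. (2014) found a related contrast between deterministic and stochastic consumption problems. Fitting optimality residuals is standard (Keshavarz et al., 2011), and our count of episodes adapts Sontag (2002).

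## 3 Motivating Example

A human walks along a corridor to meet a robot.

**Human model.** The human moves by $x_{t+1}=x_t+b_t$ and minimizes $\sum_{t<T}\varphi(b_t)+\varphi(y_T-x_T)$, where $y_T$ is the robot's final position. The true cost is $\varphi(b)=b^2/2$.

**Robot model.** The robot announces its path. The $T+1$ arguments of $\varphi$ have the fixed sum $y_T-x_0$. By Jensen's inequality, every strictly convex $\varphi$ gives the same response $b_t=(y_T-x_0)/(T+1)$. Trying every path from every initial state therefore leaves an infinite-dimensional ambiguity.

**Robot learning.** Now the robot announces that a coin at time $t$ will select its destination. Let $b_t,b_t'$ be the human's velocities after the two outcomes. The true human chooses $b_{t-1}=(b_t+b_t')/2$. A smooth candidate cost requires $\varphi'(b_{t-1})=(\varphi'(b_t)+\varphi'(b_t'))/2$. So $\varphi'$ must be affine on the explored range.

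## 4 Model and Problem Statement

**Markov game model.** The expert has state $x\in\mathbb R^n$ and action $b$. The learner has state $y$ and action $a$. All spaces are Euclidean. Write $s=(x,y)$ and $z=(s,a,b)$. For $0\le t<T$,
$$x_{t+1}=f_t(z_t),\qquad y_{t+1}=g_t(y_t,a_t).$$
The expert's return is $\sum_{t<T}r_t(z_t)$, with any discounting absorbed into $r_t$. All functions are $C^\infty$. The learner's own reward is arbitrary. The state $y_0$ is fixed, and $x_0$ can be varied. The successor of $s$ is written $s'=(x',y')$, and $a_{t:}=(a_t,\dots,a_{T-1})$.

**Probes.** A probe consists of $x_0$ and one of the following commitments, which the expert knows.

- A *plan* is an action sequence $a$.
- A *fork at time $t$* is a pair of plans that agree before $t$. A fair coin, seen by both agents before they act at time $t$, selects one. Plans are forks with equal branches.
- A *reactive plan at time $t$* follows $a$ before $t$ and then executes $a_{t:}+Z(x_t-x^\circ)$, for an announced matrix $Z$ and point $x^\circ$.

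**Responses.** Fix a reference interaction $(\bar z_t)$, in which $\bar b$ is a local maximizer of the expert's return against the plan $\bar a$, with negative definite Hessian. A probe is near the reference when $x_0$, its plans and $(Z,x^\circ)$ are near $\bar x_0$, $\bar a$ and $(0,\bar x_t)$.

Against a fork, the expert chooses common actions before the toss and separate actions afterwards. By the implicit function theorem, for every nearby probe the expected return has a unique stationary point near the reference, and it is a local maximizer. This is the expert's *response*.

**Knowledge and goal of the learner.** The learner knows the dynamics and observes states and actions. It wants to recover $r$.

## 5 Problem Formulation

Fix integers $\ell\ge1$ and $\tau$ with $3\ell\le\tau<T$. Let $\mathcal U$ be an arbitrarily small compact neighborhood of the reference among forks at times $\ell,\dots,\tau$.

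**Consistent rewards.** For a smooth candidate reward $\Delta=(\Delta_t)$, let $J_\Delta$ be its expected return as a function of the expert's actions. Define
$$\varepsilon(\Delta)=\max_{\text{forks in }\mathcal U}|\nabla J_\Delta(\text{response})|.$$
We call $\Delta$ *consistent* if $\varepsilon(\Delta)=0$. Every reward for which the responses are optimal is consistent. Consistency with nearby reactive plans at times $\ell,\dots,\tau$ is defined in the same way.

**Equivalent rewards.** Write $\Delta\simeq\Delta'$ if there are smooth functions $\Phi_t,h_t$ such that
$$\Delta_t(z)-\Delta'_t(z)=\Phi_t(s)-\Phi_{t+1}(s')+h_t(y,a)$$
near $\bar z_t$ for $\ell\le t<\tau$. The first two terms are shaping, and the last is expert-independent.

**Splitting.** A *splitting into $k$ parts* consists of two families of smooth local coordinates:

- state coordinates $(x^1,\dots,x^k)$ for $\ell\le t\le\tau$, which may depend on $y$, with nonempty blocks;
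- action coordinates $(b^1,\dots,b^k)$ for $\ell\le t<\tau$, which may depend on $(s,a)$, with possibly empty blocks.

They must satisfy
$$x^i_{t+1}=f^i_t(x^i_t,b^i_t,y_t,a_t),\qquad r\simeq\sum_{i=1}^k r^i,\qquad r^i_t=r^i_t(x^i,b^i,y,a).$$
The expert is *indecomposable* if there is no splitting with $k\ge2$. This always holds when $n=1$.

## 6 Algorithm

Theorems 1 and 2 concern all smooth rewards. For the navigation games of Section 7.3, we also analyze a finite procedure. It takes a family $(r^\theta,\gamma^\theta)$ of rewards and discount factors with $d$ parameters.

**Algorithm 1** Reward recovery from random probes

1. For each $t\in\{1,2,3\}$, draw $d+1$ forks and $d+1$ reactive plans at time $t$, independently and uniformly from small boxes around the reference.
2. Run each reactive plan once. Repeat each fork until both outcomes have occurred.
3. Find $\theta$ whose expected return has zero gradient at every recorded response and a negative definite Hessian at one of them.
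4. Choose the learner's best commitment against the model $(r^\theta,\gamma^\theta)$.

Line 3 requires no reinforcement learning subroutine. With linear features and a known discount factor, its gradient equations are linear in $\theta$.

## 7 Analytical Result

The results use the following conditions at the reference.

**Assumption 1.**

(a) *Controllability.* The matrix $\partial_bf_t$ is injective for $t<\tau$. For $0\le t\le\tau-\ell$, the Jacobians $\partial x_{t+\ell}/\partial(b_t,\dots,b_{t+\ell-1})$ and $\partial y_{t+\ell}/\partial(a_t,\dots,a_{t+\ell-1})$ of the dynamics are surjective.

(b) *Influence.* Under the expert's response to plans, $\partial x_\tau/\partial x_0$ and $\partial x_\tau/\partial a_{\tau:}$ have rank $n$.

Part (b) says that the expert's state depends on where it started and on what the learner will do later. It involves only observable behavior. The second Jacobian collects columns from all later steps, so the learner's action can have dimension much smaller than $n$.

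### 7.1 Classification

**Theorem 1.** *Suppose Assumption 1 holds. For every consistent reward $\Delta$ there are a splitting and constants $c_1,\dots,c_k$ such that*
$$r\simeq\sum_i r^i,\qquad \Delta\simeq\sum_i c_ir^i.$$
*In particular, $\Delta\simeq cr$ if the expert is indecomposable. In all cases, the consistent rewards modulo $\simeq$ form a space of dimension at most $n(n+1)/2$.*

The weights cannot be removed from the conclusion. Suppose a game splits at every step, with $r_t=\sum_ir_t^i$. Its return under a fork is then a sum of functions of disjoint variables, so every reweighting is consistent. The coin cannot be removed either, since the example of Section 3 satisfies Assumption 1 with $(\ell,\tau)=(1,3)$ and $T\ge4$.

Reacting to the expert eliminates both the relative weights and the expert-independent term.

**Corollary 1.1.** *Suppose Assumption 1 holds and $\Delta$ is consistent with forks and reactive plans. Then, whether or not the expert is indecomposable, $\Delta_t=cr_t+\Phi_t(s)-\Phi_{t+1}(s')$ near $\bar z_t$ for $\ell\le t<\tau$.*

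### 7.2 Stability

**Theorem 2.** *Suppose Assumption 1 holds and the expert is indecomposable. There are a constant $C$, balls $\Omega_t$ around $(\bar x_t,\bar b_t)$ and balls $\Omega_t'$ around $(\bar y_t,\bar a_t)$ with the following property. For every smooth $\Delta$ there are $c,\Phi,h$ such that, for $\ell\le t<\tau$,*
$$\sup_{(y,a)\in\Omega_t'}\big\|\Delta_t-cr_t-\Phi_t(s)+\Phi_{t+1}(s')-h_t(y,a)\big\|_{L^2(\Omega_t)}\le C\,\varepsilon(\Delta).$$

The constant does not depend on $\Delta$ or on bounds for its derivatives. The theorem also covers inexact demonstrations. Suppose that, for every fork in $\mathcal U$, the return $J_\Delta$ is stationary at actions within a small distance $\delta$ of the response. If the first two derivatives of $\Delta$ are bounded by $H$, then $\varepsilon(\Delta)=O(H\delta)$. No model of the expert's errors is needed.

### 7.3 Global recovery and transfer

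A *navigation game* has $x'=x+b$, $y'=y+a$ and $r_t=\gamma^tr(s_t,s_{t+1})$, where $\gamma>0$ and $r$ is real analytic everywhere. It satisfies the *twist condition* if $x\mapsto\nabla_{x'}r(x,y,s')$ is a diffeomorphism of $\mathbb R^n$ for all $(y,s')$. This holds, for example, when $-r$ is a strongly convex function of the expert's velocity plus a function of the current positions.

**Theorem 3.** *Consider a navigation game that satisfies the twist condition, and Assumption 1 with $(\ell,\tau)=(1,3)$ at one reference. Let $\Delta_t=\tilde\gamma^t\tilde r(s_t,s_{t+1})$, where $\tilde\gamma>0$ and $\tilde r$ is real analytic everywhere.*

*(i) $\Delta$ is consistent if and only if either $\tilde r$ depends only on $(y,y')$, or $\tilde\gamma=\gamma$ and, everywhere,*
$$r=\sum_ir^i(x^i,x'^i,y,y'),\qquad \tilde r=\sum_ic_ir^i+h(y,y').$$
*Here the $c_i$ are constants, and $(x^1,\dots,x^k)$ are analytic coordinates that may depend on $y$ and are global for each $y$.*

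*(ii) If $\Delta$ is consistent with both forks and reactive plans, then $\tilde r=cr+\mathrm{const}$ everywhere, and $\tilde\gamma=\gamma$ unless $c=0$.*

**Corollary 3.1.** *In this setting, let $r^\theta(s,s')$ and $\gamma^\theta>0$ be jointly analytic, with $\theta$ in an open subset of $\mathbb R^d$, and let the family contain $(r,\gamma)$. Suppose responses are observed exactly. Algorithm 1 uses $12(d+1)$ episodes in expectation. Almost surely, every solution of line 3 has $\gamma^\theta=\gamma$ and $r^\theta=cr+\mathrm{const}$ with $c>0$.*

Such a model ranks all distributions over length-$T$ trajectories as the expert does. It therefore has the same optimal responses to every learner policy, under every transition law. In particular, line 4 is the learner's true commitment problem, whatever the learner's own reward is.

## 8 Examples

### 8.1 Human-robot interaction

Let $x,y\in\mathbb R^n$, $T\ge5$, and
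$$r=-\tfrac12|x'-x|^2-U(x)-w(x-y),\qquad w(v)=e^{-|v|^2/2}.$$
Here $U$ is any analytic goal cost and $w$ is a collision penalty. Take any nondegenerate reference with $|\bar x_4-\bar y_4|\ne1$. Forks then determine $r$ among all analytic rewards, up to scale and a term $h(y,y')$. Appendix A.8 verifies this.

### 8.2 The largest ambiguity

Let $r=-\frac12|x'-x|^2-\frac12|x-y|^2$ and $T\ge5$. Replace both squared norms by the quadratic form of a symmetric matrix $P$. This multiplies the stationarity equations by $P$, so the new reward is consistent. The mixed derivative in $(x_1,x_2)$ of the rewards summed over steps 1 and 2 is $\gamma P$, and $\simeq$ preserves this derivative. Thus the dimension $n(n+1)/2$ is attained.

## 9 Conclusion

Under Assumption 1, small changes of plan and one coin toss per episode locally reveal an optimal expert's reward, up to shaping, expert-independent terms and the weights of independent subproblems. For indecomposable experts the recovery is Lipschitz stable. In analytic navigation games with twist, reactive plans complete the recovery and yield a transferable model.

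## A Appendix

### A.1 Notions and notations

Assumption 1 holds throughout. Write $\varepsilon=\varepsilon(\Delta)$. The neighborhoods in Lemmas 1–3 and all constants in $O(\varepsilon)$ are independent of $\Delta$.

The Hessian of the return from time $t$ onward is a principal submatrix of the full Hessian, so it is negative definite. Near the reference there are therefore a smooth locally optimal value $V_t(s;a)$ and feedback $\pi_t(s;a)$, which depend on the plan only through $a_{t:}$. Let $W_t(s;a)$ be the $\Delta$-return obtained by following $\pi$ from $s$ at time $t$. Put $\bar V_t=V_t(\cdot;\bar a)$ and $\bar W_t=W_t(\cdot;\bar a)$, and define
$$p_t=\nabla_x(V_t-\bar V_t),\qquad q_t=\nabla_x(W_t-\bar W_t),$$
$$\hat r_t=r_t+\bar V_{t+1}(s')-\bar V_t(s),\qquad \hat\Delta_t=\Delta_t+\bar W_{t+1}(s')-\bar W_t(s).$$
Then $\hat r\simeq r$ and $\hat\Delta\simeq\Delta$.

The differential $d$ acts on $(x,b)$, with $(y,a)$ fixed. A *price pair* at $z$ is a pair $(p,p')\in\mathbb R^{2n}$ with
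$$d\hat r_t=p\cdot dx-p'\cdot dx'\quad\text{at }z.$$
The map $(x,b)\mapsto(x,x')$ is an immersion. So the price pairs form a nonempty affine space that varies smoothly with $z$. At $\bar z_t$ this space contains $(0,0)$.

Call $(t,u)$ *admissible* if $\ell\le t$ and $t+\ell\le u\le\tau$. Since $\tau\ge3\ell$, every time in $[\ell,\tau]$ forms an admissible pair with $\ell$ or with $\tau$, and $(\ell,\tau)$ is admissible.

### A.2 Fundamental result for the response

**Lemma 1.** *There are $n$ coordinates $\eta$ of $a_{\tau:}$ with the following properties, the others being frozen at the reference.*

*(i) For $t\le\tau$, the map $\eta\mapsto p_t(s;a)$ is a local diffeomorphism. Its image contains a fixed ball around $0$ for all nearby values of the other arguments.*

*(ii) Fix $a_0,\dots,a_{\tau-1}$ near the reference, and consider the family of responses indexed by $(x_0,\eta)$. For admissible $(t,u)$, both $(x_t,p_t)$ and $(x_t,x_u)$ are local coordinates on this family. At the reference, $\partial p_u/\partial x_u$ at fixed $x_t$ is symmetric positive definite.*

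*Proof.* At the reference, let
$$B_t=\partial_bf_t,\qquad L_t=\partial_xf_t+B_t\partial_x\pi_t,\qquad G_t=-\nabla_b^2[r_t+V_{t+1}(s')].$$
The matrix $-G_t$ is a Schur complement of a negative definite matrix, so $G_t\succ0$.

Put $\xi=a_{\tau:}$ and $N_t=\partial_\xi\nabla_xV_t$. For $t<\tau$, the envelope theorem and the first-order condition give
$$N_t=L_t^\top N_{t+1},\qquad \partial_\xi\pi_t=G_t^{-1}B_t^\top N_{t+1}.$$
Hence, for $t<u\le\tau$ and with $x_t$ fixed,
$$\frac{\partial x_u}{\partial\xi}=\Gamma_{t,u}N_u,\qquad \Gamma_{t,u}=\sum_{j=t}^{u-1}P_jB_jG_j^{-1}B_j^\top P_j^\top,\qquad P_j=L_{u-1}\cdots L_{j+1}.\tag{1}$$
Feedback does not change the reachable subspace of a linear system. Thus $\Gamma_{t,u}\succ0$ when $u-t\ge\ell$.

By Assumption 1(b), $L_{\tau-1}\cdots L_0$ is invertible and $\Gamma_{0,\tau}N_\tau$ has rank $n$. So each $L_t$ with $t<\tau$ is invertible. Choose $\eta$ to index $n$ independent columns of $N_\tau$, and keep only these columns in each $N_t$. Every $N_t$ is then invertible, which proves (i).

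The pair $(x_t,\eta)$ is a coordinate system because the $L_j$ are invertible. By (i) and (1), so are $(x_t,p_t)$ and $(x_t,x_u)$. Finally, $p_u(s;\bar a)=0$ for all $s$. At the reference the variation of $p_u$ is therefore $N_u\,\delta\eta$, and $\partial p_u/\partial x_u=\Gamma_{t,u}^{-1}$. ∎

### A.3 The effect of the coin

**Lemma 2.** *For $\ell\le t\le\tau$ there is a smooth matrix field $M_t(s)$ such that, near the reference,*
$$q_t(s;a)=M_t(s)\,p_t(s;a)+O(\varepsilon).$$
*It depends linearly on $\Delta$ and equals $I$ when $\Delta=r$.*

*Proof.* We first construct a history that ends in a prescribed state $s=(x,y)$ with a prescribed small price $p$.

Choose the learner's first $t$ actions, smoothly in $y$, so that $y_t=y$. Let the expert's first $t$ actions locally maximize
$$\sum_{j<t}r_j+\bar V_t(s_t)+p\cdot x_t.$$
This problem is nondegenerate at the reference, again by a Schur complement. Its endpoint has the invertible derivative $L_{t-1}\cdots L_0$ in $x_0$. So $x_0$ can be chosen smoothly to make $x_t=x$. Call the result the *$(s,p)$-history*.

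Along this history let $R=\partial x_t/\partial(b_0,\dots,b_{t-1})$, which is surjective. Let $e$ be the gradient of $\sum_{j<t}\Delta_j+\bar W_t(s_t)$ in the same actions. Define
$$\Psi(s,p)=-(RR^\top)^{-1}Re.$$
This function is smooth and linear in $\Delta$. For $\Delta=r$ we have $e=-R^\top p$, so $\Psi=p$.

Let $a,a'$ be continuations from time $t$, and put $p=\frac12(p_t(s;a)+p_t(s;a'))$. Follow the $(s,p)$-history, toss the coin, and follow $\pi$ on each branch. These actions are stationary for the expert's expected return, so they are the response to this fork.

Vary the expert's actions before the toss, and let its later actions follow $\pi$. The chain rule and the definition of $\varepsilon$ give
$$e+\tfrac12R^\top\big(q_t(s;a)+q_t(s;a')\big)=O(\varepsilon).$$
Therefore
$$\tfrac12\big(q_t(s;a)+q_t(s;a')\big)=\Psi(s,p)+O(\varepsilon).\tag{2}$$
Taking $a=a'$ gives $q_t=\Psi(s,p_t)+O(\varepsilon)$. By Lemma 1(i), there is thus a fixed simplex with $0$ in its interior on which
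$$\Big|\Psi\big(s,\tfrac{v+v'}2\big)-\tfrac12\Psi(s,v)-\tfrac12\Psi(s,v')\Big|\le\delta,\qquad\delta=O(\varepsilon).$$

On any segment in the simplex, let $E$ be the difference between $\Psi(s,\cdot)$ and its affine interpolant at the endpoints. A maximizer of $|E|$ is the midpoint of the nearer endpoint and another point of the segment. Hence $\max|E|\le\frac12\max|E|+\delta$, that is, $\max|E|\le2\delta$.

Every point of a face lies on a segment from a vertex to a face of lower dimension. By induction, $\Psi(s,\cdot)$ is within $2n\delta$ of its affine interpolant at the vertices. Let $M_t(s)$ be the linear part of this interpolant. Its constant part is $O(\varepsilon)$, because (2) with $a=a'=\bar a$ gives $\Psi(s,0)=O(\varepsilon)$. So $\Psi(s,p)=M_t(s)p+O(\varepsilon)$, and the lemma follows. ∎

**Lemma 3.** *Let $\ell\le t<\tau$. Every $z$ near $\bar z_t$ occurs in the response to a plan, and along such responses $(p_t,p_{t+1})$ is a price pair. Every small price pair at $z$ satisfies*
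$$d\hat\Delta_t=M_t(s)p\cdot dx-M_{t+1}(s')p'\cdot dx'+O(\varepsilon).\tag{3}$$

*Proof.* For any nearby continuation $a$, the first-order condition and the envelope theorem give
$$d\,[r_t+V_{t+1}(s';a)-V_t(s;a)]=0\quad\text{at }b=\pi_t(s;a).$$
This says that $(p_t,p_{t+1})$ is a price pair.

Conversely, take $z$ and a small price pair $(p,p')$ at $z$. Keep the learner's current action, and use Lemma 1(i) to choose later actions with $p_{t+1}(s';a)=p'$. The $db$-component of the price equation is then the first-order condition, so $b=\pi_t(s;a)$. The $dx$-component gives $p=p_t(s;a)$. Prepending the $(s,p)$-history places $z$ on a response.

On this response, $\nabla_b[\Delta_t+W_{t+1}(s';a)]=O(\varepsilon)$. Differentiating $W_t=\Delta_t+W_{t+1}$ along $b=\pi_t(s;a)$ gives the corresponding estimate in $x$. Hence
$$d\,[\Delta_t+W_{t+1}(s';a)-W_t(s;a)]=O(\varepsilon).$$
Equivalently, $d\hat\Delta_t=q_t\cdot dx-q_{t+1}\cdot dx'+O(\varepsilon)$. Now apply Lemma 2. ∎

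### A.4 Proof of Theorem 1

Fix an admissible pair $(t,u)$. By Assumption 1(a), the learner's actions before $\tau$ can be chosen smoothly to reach any nearby pair $(y_t,y_u)$, using the reference actions at $(\bar y_t,\bar y_u)$. By Lemma 1(ii), the sums
$$S=\sum_{j=t}^{u-1}\hat r_j,\qquad D=\sum_{j=t}^{u-1}\hat\Delta_j$$
along responses then become smooth functions of $(s_t,s_u)$.

Sum the price equations, and separately sum (3). The intermediate terms cancel. This gives $\nabla_{x_t}S=p_t$, $\nabla_{x_u}S=-p_u$, and
$$\nabla_{x_t}D=M_t\nabla_{x_t}S+E,\qquad \nabla_{x_u}D=M_u\nabla_{x_u}S+E',\qquad E,E'=O(\varepsilon).\tag{4}$$
The matrix $K=\partial_{x_u}\nabla_{x_t}S=\partial p_t/\partial x_u$ is invertible by Lemma 1(ii). Equality of the mixed derivatives of $D$ gives
$$M_t(s_t)K-KM_u(s_u)^\top=(\partial_{x_t}E')^\top-\partial_{x_u}E.\tag{5}$$

We state the next lemma in terms of (3) alone, so that it can be applied to a limit in A.6.

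**Lemma 4.** *Let smooth matrix fields $M_t$ and functions $\hat\Delta_t$ satisfy (3) without error, for all small price pairs near the reference. Then there are a splitting and distinct reals $c_i$ with $\hat\Delta\simeq\sum_ic_ir^i$. Near the reference, every $M_t(s)$ is similar to $\Lambda=\mathrm{diag}(c_1I,\dots,c_kI)$.*

*Proof.* Equations (4) and (5) hold with $E=E'=0$.

*Step 1: the spectrum.* By (5), $M_t(s_t)$ is similar to $M_u(s_u)^\top$, and $s_t,s_u$ vary independently. Admissible pairs connect all times, so all these matrices lie in one similarity class.

At the reference, $\nabla_{x_u}S=0$. Differentiating the second equation of (4) there gives
$$\nabla^2_{x_u}D=-M_u(\bar s_u)\Gamma_{t,u}^{-1}.\tag{6}$$
So $M_u(\bar s_u)$ is a symmetric matrix times a positive definite one. Such a matrix is similar to a real diagonal matrix, which we call $\Lambda$.

*Step 2: the state coordinates.* Define $\kappa(s_t)=\nabla_{x_u}S(s_t,\bar s_u)$. Its Jacobian in $x_t$ is $K^\top$, so it is a coordinate system for each $y_t$.

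A covector with components $v$ in these coordinates has components $Kv$ in the original ones. In the new coordinates, $M_t$ therefore acts on covectors as
$$K^{-1}M_t(s_t)K=M_u(\bar s_u)^\top,$$
which is constant. Likewise, $M_u$ is constant in the coordinates $\nabla_{x_t}S(\bar s_t,s_u)$.

For each time choose one admissible pair that contains it, and then make a linear change of coordinates. We obtain $M_t\equiv\Lambda$ for all $\ell\le t\le\tau$. Let $x^i$ be the block that belongs to $c_i$.

*Step 3: the dynamics.* Fix $(y,a)$, and let $\mathcal G$ be the manifold of feasible pairs $(x,x')$. Differences of price pairs are exactly the pairs $(v,v')$ with $v\cdot dx-v'\cdot dx'=0$ on $\mathcal G$. Subtracting two instances of (3) shows that this space is invariant under $\Lambda\oplus\Lambda$.

Hence each tangent space of $\mathcal G$ is invariant too. Since the $c_i$ are distinct, the tangent space is a direct sum of subspaces $\mathcal T_i$, where $\mathcal T_i$ involves only $(x^i,x'^i)$.

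Each $\mathcal T_i$ projects onto the $x^i$-space, because the current state is unconstrained. At the reference, choose components $b^i$ of $x'^i$ so that $(x^i,b^i)$ are linear coordinates on $\mathcal T_i$. Together these form local coordinates on $\mathcal G$, for all nearby $(y,a)$.

Consider any tangent vector with $\delta x^i=\delta b^i=0$. Its $\mathcal T_i$-component is tangent to $\mathcal G$ and has all coordinates zero, so it vanishes. Thus $\delta x'^i=0$. This shows that $x'^i$ depends only on $(x^i,b^i,y,a)$.

*Step 4: the rewards.* Let $\partial_i$ denote differentiation in $(x^i,b^i)$. Equation (3) now reads
$$\partial_i\hat\Delta_t=c_i\,\partial_i\hat r_t.$$
Equality of mixed derivatives gives $(c_i-c_j)\partial_i\partial_j\hat r_t=0$. On a product neighborhood it follows that $\hat r_t=\sum_ir^i_t(x^i,b^i,y,a)$. The function $\hat\Delta_t-\sum_ic_ir_t^i$ has zero differential, so it depends only on $(y,a)$. ∎

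If $\varepsilon=0$, Lemmas 3 and 4 give the splitting in Theorem 1. By (6), the linear map $\Delta\mapsto M_\tau(\bar s_\tau)\Gamma_{\ell,\tau}^{-1}$ takes consistent rewards to symmetric matrices. If it vanishes at $\Delta$, then $\Lambda=0$ and $\Delta\simeq0$. This proves the dimension bound. ∎

### A.5 Proof of Corollary 1.1

Fix $t\in[\ell,\tau]$, a state $s=(x,y)$ and a continuation $a$. Consider a reactive plan with $x^\circ=x$ and small $Z$. The reaction adds $Z^\top\nabla_aV_t$ to the gradient of the expert's continuation value at $s$. It adds $Z^\top\nabla_aW_t$ to the gradient of the $\Delta$-return.

The $(s,\,p_t+Z^\top\nabla_aV_t)$-history followed by $\pi$ is stationary, so it is the response. The argument for (2), together with $\Psi(s,p)=M_tp$, gives
$$q_t+Z^\top\nabla_aW_t=M_t(p_t+Z^\top\nabla_aV_t).$$
Subtract $q_t=M_tp_t$ and take $Z=\alpha v^\top$. By linearity, for all $\alpha$ and $v$,
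$$(\alpha\cdot\nabla_aW_t)\,v=(\alpha\cdot\nabla_aV_t)\,M_tv.$$
Since $N_\tau\ne0$, we have $\nabla_aV_\tau\ne0$ at points arbitrarily near the reference. At those points $M_\tau$ is scalar. Lemma 4 then gives $M_t\equiv cI$ for all $t$.

It follows that $\nabla_a(W_t-cV_t)=0$, so $\Phi_t=W_t-cV_t$ depends only on $s$. On responses, $\Delta_t-cr_t=\Phi_t(s)-\Phi_{t+1}(s')$. By Lemma 3, responses cover a neighborhood of $\bar z_t$. ∎

### A.6 Proof of Theorem 2

Let $H^{-1}$ denote the dual of $H_0^1$. We use Nečas's inequality (see Temam, 1977, Chapter I, §1): on a ball, every $v\in L^2$ satisfies
$$\|v-\mathrm{mean}(v)\|_{L^2}\le C\|\nabla v\|_{H^{-1}}.$$

Choose balls $X_t\ni\bar x_t$ and $Y_t\ni\bar y_t$ so small that (4) and (5) hold, with $K$ invertible, on a neighborhood of the closure of $(X_t\times Y_t)\times(X_u\times Y_u)$ for every admissible pair. Define
$$\|M\|_*=\max_t\sup_{y\in Y_t}\|M_t(\cdot,y)\|_{H^{-1}(X_t)}.$$
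Then choose $\Omega_t\times\Omega'_t$ so small that $s$ and $s'$ stay compactly inside these balls and Lemma 3 applies.

The maps $(x,b)\mapsto x$ and $(x,b)\mapsto x'$ are submersions, the second because $L_t$ is invertible. On a small ball, composition with a submersion is bounded on $H^{-1}$. To see this, write an element as $v_0+\sum_i\partial_iv_i$ with $v_i\in L^2$, and use coordinates in which the submersion is a projection. Hence, for every fixed smooth choice of price pairs,
$$\|M_tp\cdot dx-M_{t+1}p'\cdot dx'\|_{H^{-1}(\Omega_t)}\le C\|M\|_*,\tag{7}$$
uniformly in $(y,a)\in\Omega'_t$.

*Step 1: smoothing.* Fix $\chi\in C_c^\infty(X_u)$ with integral one. Set $y_u=\bar y_u$ in (5), multiply on the right by $\chi(x_u)K^{-1}$, and integrate in $x_u$. The left side becomes $M_t-M_t^\circ$, where
$$M^\circ_t(s_t)=\int\chi(x_u)\,KM_u^\top K^{-1}\,dx_u.$$
Test the right side against a function in $C_c^\infty(X_t)$ and integrate by parts. This bounds its $H^{-1}(X_t)$-norm by $C\varepsilon$.

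Exchanging the roles of $t$ and $u$ treats the later time of a pair. We thus obtain $M^\circ_t$ for every $t$, with
$$\|M-M^\circ\|_*\le C\varepsilon,\qquad \|M^\circ\|_{C^m}\le C_m\|M\|_*\quad\text{for every }m.\tag{8}$$
The second bound holds because derivatives in $s_t$ fall only on the smooth kernel.

*Step 2: compactness.* We claim that $\min_c\|M-cI\|_*\le C\varepsilon$.

Suppose not. Subtracting $cr$ from $\Delta$ subtracts $cI$ from $M$ and leaves $\varepsilon$ unchanged. After such a subtraction and a rescaling, we get rewards $\Delta^j$ with
$$\|M^j\|_*=\min_c\|M^j-cI\|_*=1,\qquad\varepsilon(\Delta^j)\to0.$$
By (8) and the Arzelà–Ascoli theorem, a subsequence of $M^j$ converges in $\|\cdot\|_*$ to a smooth field $M^\infty$. Passing to the limit in (5) in the sense of distributions gives
$$M^\infty_tK=K(M^\infty_u)^\top\tag{9}$$
on the whole product of balls.

By (3) and (7), for every smooth choice of small price pairs, $d\hat\Delta^j_t$ converges in $H^{-1}(\Omega_t)$ to
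$$M_t^\infty p\cdot dx-M^\infty_{t+1}p'\cdot dx'.$$
This smooth form is therefore closed and independent of the choice. By the Poincaré lemma it equals $d\hat\Delta_t^\infty$, where $\hat\Delta_t^\infty$ is smooth in all variables. Every sufficiently small price pair belongs to some smooth choice. So $(M^\infty,\hat\Delta^\infty)$ satisfies the hypothesis of Lemma 4.

The expert is indecomposable, so $M_t^\infty(\bar s_t)=cI$ for all $t$, with a common $c$. Fixing one argument of (9) at the reference gives $M^\infty\equiv cI$ on all the balls. This contradicts $\min_c\|M^j-cI\|_*=1$.

*Step 3: the reward.* Take $c$ from Step 2, and apply (3) and (7) to $\Delta-cr$. This gives
$$\|d(\hat\Delta_t-c\hat r_t)\|_{H^{-1}(\Omega_t)}\le C\varepsilon$$
uniformly in $(y,a)$. Put $\Phi_t=\bar W_t-c\bar V_t$, and let $h_t(y,a)$ be the mean of $\hat\Delta_t-c\hat r_t$ over $\Omega_t$. Nečas's inequality completes the proof. ∎

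### A.7 Proofs of Theorem 3 and Corollary 3.1

**Part (i).** In a navigation game, $(x,x')$ are coordinates and price pairs are unique. For consistent $\Delta$, equation (3) becomes
$$\nabla_x\hat\Delta_t=M_t\nabla_x\hat r_t,\qquad\nabla_{x'}\hat\Delta_t=M_{t+1}\nabla_{x'}\hat r_t.$$
Add the second identity for $t=1$ to the first for $t=2$. The potentials cancel. With $M=(\gamma/\tilde\gamma)M_2$,
$$\nabla_{x'}\tilde r(s_-,s)+\tilde\gamma\nabla_x\tilde r(s,s_+)=M(s)\big[\nabla_{x'}r(s_-,s)+\gamma\nabla_xr(s,s_+)\big]\tag{10}$$
for all $(s_-,s,s_+)$ near $(\bar s_1,\bar s_2,\bar s_3)$.

Now let $K=\partial_{x'}\nabla_xr$ and $\tilde K=\partial_{x'}\nabla_x\tilde r$. The twist condition makes $K$ invertible everywhere. Differentiating (10) in $x_-$ gives
$$M(s)=\tilde K(\bar s_1,s)^\top K(\bar s_1,s)^{-\top}.$$
This formula extends $M$ analytically to all $s$, and then (10) holds everywhere. Differentiate (10) in $x_-$ and, separately, in $x_+$, and eliminate $\tilde K$. The result is
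$$\gamma M(s)K(s,s')=\tilde\gamma K(s,s')M(s')^\top.\tag{11}$$
By Lemma 4, $M(\bar s_2)$ is diagonalizable. If it is zero, (11) gives $M\equiv0$. Otherwise its spectral radius is positive, and (11) with $s=s'=\bar s_2$ gives $\tilde\gamma=\gamma$.

Rearrange (10) as
$$\nabla_{x'}\tilde r(s_-,s)-M(s)\nabla_{x'}r(s_-,s)=\gamma M(s)\nabla_xr(s,s_+)-\tilde\gamma\nabla_x\tilde r(s,s_+).$$
Both sides equal an analytic function $\beta(s)$. At the last step of a response, stationarity gives $\nabla_{x'}r=\nabla_{x'}\tilde r=0$. Hence $\beta(s_T)=0$.

These terminal states fill an open set. Indeed, $L_t=\gamma^tG_t^{-1}K^\top$ is invertible for every $t<T$, so $(x_0,a_{T-1})\mapsto(x_T,y_T)$ has an invertible block triangular Jacobian. Thus $\beta\equiv0$.

If $M\equiv0$, it follows that $\tilde r$ depends only on $(y,y')$. Otherwise,
$$\nabla_x\tilde r=M(s)\nabla_xr,\qquad\nabla_{x'}\tilde r=M(s')\nabla_{x'}r\tag{12}$$
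everywhere. By the twist condition, $\kappa(s)=\nabla_{x'}r(s,\bar s_2)$ is a global coordinate system for each $y$. By (11), $M$ is constant in these coordinates. Diagonalize it and apply Step 4 of Lemma 4 to (12), on all of $\mathbb R^n\times\mathbb R^n$. This gives the stated form.

Conversely, suppose the rewards have that form. Under a fork, the expert's return is a sum of functions of the disjoint groups of variables $(x^i_t)_t$. Each summand is stationary at the response, so every linear combination is. Terms that depend only on $(y,y')$ have zero gradient in the expert's actions. ∎

**Part (ii).** By A.5, $M_2=cI$ near the reference. Part (i) gives $\tilde r=cr+h(y,y')$, with $\tilde\gamma=\gamma$ unless $c=0$. Also by A.5,
$$W_1-cV_1=\sum_{t=1}^{T-1}\tilde\gamma^th(y_t,y_{t+1})$$
is locally independent of $y_2,\dots,y_T$. Differentiating in $y_T$ shows that $\nabla_{y'}h$ vanishes on an open set, and hence everywhere. Differentiating in $y_{T-1}$ then gives the same conclusion for $\nabla_yh$. So $h$ is constant. ∎

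**Proof of Corollary 3.1.** Seeing both outcomes of a fair coin takes three episodes on average. The expected total is therefore $9(d+1)+3(d+1)$.

Fix one of the six types of probe, parameterized by $\omega$ in an open box of dimension $m$. Let $\rho(\theta,\omega)$ be the squared norm of the gradient of the $\theta$-return at the response. It is analytic, by the analytic implicit function theorem.

Suppose $\rho(\theta,\cdot)\not\equiv0$ but $\rho(\theta,\omega_i)=0$ for $i=1,\dots,d+1$. Each of these zeros has finite order. So there are multi-indices $\alpha_i$ with
$$\partial_\omega^{\alpha_i}\rho(\theta,\omega_i)=0,\qquad\nabla_\omega\partial_\omega^{\alpha_i}\rho(\theta,\omega_i)\ne0.$$
For fixed $(\alpha_i)$, these conditions define a submanifold of codimension $d+1$ in a space of dimension $d+(d+1)m$. Its projection to the $(d+1)m$-dimensional space of samples has measure zero. There are only countably many choices of $(\alpha_i)$.

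Hence, almost surely, every solution of line 3 is consistent with all probes in all six boxes. Theorem 3(ii) applies, and the Hessian condition forces $c>0$. A solution exists because the family contains the truth. ∎

### A.8 Verification of the examples

In Section 8.1, $\nabla_{x'}r=x-x'$. So the twist condition holds, $K=I$, and every $L_t$ is invertible. Assumption 1(a) is immediate.

Move $y_4$ alone, by changing $a_3$ and $a_4$ by opposite amounts. By the envelope theorem, the corresponding block of $N_3$ is $\gamma^4L_3^\top\nabla^2w(\bar x_4-\bar y_4)$. Since $\nabla^2w(v)=w(v)(vv^\top-I)$, this block is invertible when $|\bar x_4-\bar y_4|\ne1$. Equation (1), whose derivation does not use Assumption 1(b), now verifies that assumption. The same argument covers Section 8.2, where $w(v)=|v|^2/2$.

Return to Section 8.1, and suppose $M\not\equiv0$. Equation (11) shows that $M$ is constant and symmetric. By (12), $M\nabla_x^2r$ is symmetric. So $M$ commutes with $\nabla^2U(x)+\nabla^2w(x-y)$ for all $x,y$.

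Letting $|y|\to\infty$ shows that $M$ commutes with $\nabla^2U(x)$. It therefore commutes with every $vv^\top$, so it is scalar. Hence $\tilde r=cr+h(y,y')$. ∎

### A.9 Limitation

The transitions are deterministic, and the expert does not affect the learner's dynamics. The expert knows each probe and optimizes within the episode. Theorems 1 and 2 are local and concern only steps $\ell,\dots,\tau-1$. The constant in Theorem 2 comes from compactness and is not explicit. Theorem 3 uses analytic continuation, and we claim no stability far from the reference. Corollary 3.1 counts noise-free episodes and does not bound the computation in lines 3 and 4.
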